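# A Sharp Concavity Threshold in Stochastic Non-Smooth Non-Convex Regularized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to find an $\epsilon$-stationary point of an $L$-smooth loss plus a fixed separable concave penalty in dimension $d$. The penalty has a finite positive slope at zero, the noise has bounded variance in each coordinate, and the optimality gap at the origin is bounded. The dependence on $d$ is decided by one concavity constant $\rho$ of the penalty. If $\rho<L$, which includes the $l_1$-norm, every algorithm needs $\Omega(d)$ gradient calls for small $\epsilon$. For the log-sum penalty, MCP and the $l_1$-norm, the complexity in this case is $\Theta(d\epsilon^{-4})$ once $d$ is large. If $\rho>L$, a simple algorithm needs only $O(\epsilon^{-4}+\epsilon^{-2}\log d)$ calls. The threshold also appears for least squares with bounded features and a log-sum penalty of small enough slope. There, for $d\geq\epsilon^{-2}$, the optimal sample complexity drops from $\epsilon^{-4}$ to $\epsilon^{-2}$, up to a factor $\log d$.

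## 1. Introduction

This paper concerns the problem
$$\min_{w\in\mathbb R^d}\ h(w):=f(w)+g(w),\qquad f(w):=\mathbb E_\xi[F(w,\xi)],\qquad g(w):=\sum_{i=1}^d p(|w_i|),$$
where $f$ has an $L$-Lipschitz gradient and $p$ is concave. Examples are the log-sum penalty, SCAD, MCP and the capped $l_1$-norm, which motivate the work of Metel & Takeda (2019). These penalties are used when $d$ is large. We ask how far the known complexities can be improved, in both $d$ and $\epsilon$, once the penalty is fixed.

The algorithm MBSGA of Metel & Takeda (2019) reaches $\mathbb E[\operatorname{dist}(0,\partial h(\bar w))]\le\epsilon$ with $O(\epsilon^{-5})$ gradient calls. Xu, Jin & Yang (2019) lowered this to $O(\epsilon^{-4})$, which Arjevani et al. (2023) showed to be optimal for $g=0$. Both upper bounds grow with the total variance of the gradient noise, which is of order $d$ when every coordinate is noisy. The lower bound leaves open whether a sparsity-inducing penalty can remove this factor.

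Bounds logarithmic in $d$ are known for other criteria. Xie, Bi & Liu (2024) obtain them for stationarity in the $l_\infty$-norm, and Foster, Sekhari & Sridharan (2018) for the uniform convergence of gradients in that norm. Converting these to the Euclidean norm costs at least a factor $d$. Closest in spirit are Liu et al. (2019) and Liu, Ye & Lee (2022). They choose an MCP whose concavity exceeds the smoothness constant in order to force sparsity, and they bound the excess risk when the true solution is sparse or nearly so. We use the same comparison between concavity and smoothness, but we assume no sparse solution, and we prove that the comparison is also necessary.

Let $a:=p'(0)$ and
$$\rho:=\sup_{t>0}\frac{2(at-p(t))}{t^2},\qquad \bar\rho:=\sup_{t>0}\frac{a-p'(t)}{t}\ \geq\ \rho .$$
The two constants agree for the log-sum penalty, MCP and the $l_1$-norm. Our contributions are as follows.

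- Under a coordinatewise variance bound and a bounded gap at the origin, the gradient call complexity at a fixed small $\epsilon$ is $O(\log d)$ if $\rho>L$ and $\Theta(d)$ if $\rho<L$. A sufficiently non-convex penalty is therefore exponentially cheaper than the $l_1$-norm.
- If $\bar\rho<L$, $p$ is twice continuously differentiable near zero and $d$ is large, every randomized algorithm needs $\Omega(d\epsilon^{-4})$ calls, even with full knowledge of $g$. This matches Xu, Jin & Yang (2019).
- For linear models with bounded features, a non-negative $L$-smooth loss and an unbounded penalty, $O(\epsilon^{-4}\log(d/\epsilon))$ samples suffice, and $O(\epsilon^{-2}\log(d/\epsilon))$ suffice if $\rho>L$. For the squared loss and a small enough slope $a$, the exponent 2 is optimal, and the exponent 4 is optimal when $\bar\rho<L$ and $d\ge\epsilon^{-2}$.

**Table 1.** Gradient call complexities for small $\epsilon$, with $p$, $L$, the gap $\Delta$ and the coordinatewise variance fixed.

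| Reference | Assumption | Gradient calls |
|---|---|---|
| Metel & Takeda (2019), Theorem 5 with $\alpha=\theta=1/4$ | none | $O(d^{5/2}\epsilon^{-5})$ |
| Xu, Jin & Yang (2019) | none | $O(d\epsilon^{-4})$ |
| Theorem 4 | $\rho>L$ | $O(\epsilon^{-4}+\epsilon^{-2}\log d)$ |
| Property 6 | $2L\Delta>a^2$ | $\Omega(\log d)$ |
| Theorem 5 | $\rho<L$ | $\Omega(d\epsilon^{-2})$ |
| Theorem 9 | $\bar\rho<L$, $p$ is $C^2$ near $0$, $d$ large | $\Omega(d\epsilon^{-4})$ |

**Remark:** As in Metel & Takeda (2019), the bounded gap is that of $h$. In our $\Omega(d)$ examples the gap of $f$ alone grows with $d$. Section 6 shows that the threshold persists, in the exponent of $\epsilon$, for linear models where $f\geq0$ and $f(0)$ is bounded.

## 2. Preliminaries

Throughout, $p:[0,\infty)\to[0,\infty)$ is concave and non-decreasing with $p(0)=0$. We write $p'$ for its right derivative and assume $0<a<\infty$. Direct calculation gives Table 2.

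**Table 2.** Constants of the standard penalties.

| Penalty | Definition | $a$ | $\rho$ | $\bar\rho$ |
|---|---|---|---|---|
| $l_1$ | $p=\kappa t$ | $\kappa$ | $0$ | $0$ |
| log-sum | $p=\kappa\log(1+t/\nu)$ | $\kappa/\nu$ | $\kappa/\nu^2$ | $\kappa/\nu^2$ |
| MCP | $p'=(\kappa-t/\nu)_+$ | $\kappa$ | $1/\nu$ | $1/\nu$ |
| SCAD | $p'=\min\{\kappa,(\nu\kappa-t)_+/(\nu-1)\}$ | $\kappa$ | $1/(\nu+1)$ | $1/\nu$ |
| capped $l_1$ | $p=\kappa\min\{t,\nu\}$ | $\kappa$ | $\kappa/(2\nu)$ | $\kappa/\nu$ |

The condition $\rho>L$ is equivalent to $\inf_{t>0}\{p(t)/t+Lt/2\}<a$. This infimum is the threshold level of the penalty in the sense of Zhang & Zhang (2012). The condition thus says that a proximal gradient step of size $1/L$ moves a coordinate away from zero before zero ceases to be stationary.

Let $\partial p(t)$ be the limiting subdifferential of $p(|\cdot|)$ at $t$. Then $\partial p(0)=[-a,a]$. For $t\ne0$, $\partial p(t)$ consists of the one-sided derivatives of $p$ at $|t|$ multiplied by $\operatorname{sign}(t)$, so it has at most two elements. By Rockafellar & Wets (2009, Exercise 8.8(c) and Proposition 10.5),
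$$\partial h(w)=\nabla f(w)+\partial p(w_1)\times\dots\times\partial p(w_d).$$
We write $\operatorname{res}(w):=\operatorname{dist}(0,\partial h(w))$, with the Euclidean distance.

An instance is *admissible* if $f$ is $L$-smooth, $h(0)-\inf h\le\Delta$, and
$$\mathbb E[\nabla F(w,\xi)]=\nabla f(w),\qquad \mathbb E\big(\nabla_iF(w,\xi)-\nabla_if(w)\big)^2\le\sigma^2\quad\text{for all }w,\ i,$$
where $\sigma>0$. A gradient call returns $\nabla F(w,\xi)$ at a chosen $w$ for a fresh $\xi$. Algorithms may be randomized and know $p,L,\Delta,\sigma$, so proximal operations are free.

Let $\mathcal G(\epsilon,d)$ be the smallest worst-case expected number of calls with which $\mathbb E[\operatorname{res}(\bar w)]\le\epsilon$ can be guaranteed on all admissible instances. The total variance is at most $d\sigma^2$, so Corollary 1 of Xu, Jin & Yang (2019) gives, for $\epsilon^2\le L\Delta$,
$$\mathcal G(\epsilon,d)\le C\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{d\sigma^2}{\epsilon^2}\Big).\tag{1}$$
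The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants.

## 3. Auxiliary results

Our lower bounds use two tools. The first is a three-point form of Assouad's argument.

**Lemma 1.** *Let $\theta_1,\dots,\theta_k$ be independent and uniform on $\{\vartheta,2\vartheta,3\vartheta\}$. Given $\theta$, let $Y_i\sim P_{\theta_i}$ be independent, where the three laws are pairwise within total variation distance $1/4$. Let $K_1,\dots,K_k\subset\mathbb R$ be sets of at most two points, computed from $Y$ and independent randomness. With probability at least $1/12$, at least $k/12$ indices satisfy $\operatorname{dist}(\theta_i,K_i)\ge\vartheta/2$.*

*Proof.* Fix $i$ and condition on everything except $(\theta_i,Y_i)$. For each value of $Y_i$, one of the three possible values of $\theta_i$ is at distance at least $\vartheta/2$ from $K_i$. The minimum of the three densities has integral at least $1/2$. Hence $\mathbb P(\operatorname{dist}(\theta_i,K_i)\ge\vartheta/2)\ge1/6$. The fraction $Z$ of such indices then satisfies $1/6\le\mathbb EZ\le1/12+\mathbb P(Z\ge1/12)$. ∎

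The second tool is the chain function of Carmon et al. (2020). For $T\ge2$, $x\in\mathbb R^T$ and $x_0:=1$, let
$$H(x):=\sum_{j=1}^Tq_j(x),\qquad q_j(x):=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j).$$
Here $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, $\Psi(t)=0$ otherwise, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$.

As in Arjevani et al. (2023), we hide the next link of the chain behind a Bernoulli variable and a smooth indicator. We choose the indicator so that the noise is bounded in the $l_1$-norm. Fix a $C^1$ function $\omega$ with values in $[0,1]$, equal to 1 on $[0,1/8]$ and to 0 on $[1/4,\infty)$. For $\xi\sim\text{Bernoulli}(\pi)$, define
$$\Theta_j(x):=\omega\Big(\Big[\sum_{i\ge j}(|x_i|-\tfrac14)_+^T\Big]^{1/T}\Big),\qquad H_\xi:=H+\Big(\frac\xi\pi-1\Big)\sum_{j=1}^T\Theta_jq_j .$$
Then $\mathbb E H_\xi=H$.

**Property 2.** *There is a universal $C_0\ge1$ for which the following hold.*

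1. *$H$ is $C_0$-smooth and $\|\nabla H\|_\infty\le C_0$. If $|x_T|<1$ then $\|\nabla H(x)\|_\infty\ge1$.*
2. *$|H(x)|\le C_0T$ and $|\langle x,\nabla H(x)\rangle|\le C_0T$.*
3. *$\|\nabla H_\xi(x)-\nabla H(x)\|_1\le C_0|\xi/\pi-1|$.*
4. *For $0\le K<T$, on the set $\{x:|x_j|<1/4\text{ for all }j>K\}$, the function $H_\xi$ depends only on $x_1,\dots,x_{K+\xi}$.*

*Proof.* Item 1 is contained in Lemma 2 of Arjevani et al. (2023). Item 2 holds because $\Psi$, $\Phi$, $t\Psi'(t)$ and $t\Phi'(t)$ are bounded.

For item 3, $\nabla(\Theta_jq_j)(x)=0$ unless $|x_{j-1}|>1/2$ and $|x_i|<1/2$ for all $i\ge j$. At most one $j$ qualifies. Both $|q_j|$ and $\|\nabla q_j\|_1$ are bounded. Hölder's inequality gives $\|\nabla\Theta_j\|_1\le T^{1/T}\max|\omega'|\le2\max|\omega'|$.

On the set in item 4, $q_j=0$ for $j\ge K+2$, every $\Theta_j$ depends only on $x_1,\dots,x_K$, and $\Theta_{K+1}=1$. The coefficient of $q_{K+1}$ in $H_\xi$ is therefore $\xi/\pi$. ∎

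## 4. Screened mini-batch algorithm

In this section $\rho>L$. We can then choose $L_1>L$ and $t_0>0$ with
$$\delta:=at_0-p(t_0)-\frac{L_1}2t_0^2>0.$$
Set $\gamma:=L_1-L$ and $\mu:=\delta/(4t_0)$.

Suppose a zero coordinate has a partial derivative of size at least $a-2\mu$. Moving it by $t_0$ lowers $h$ by at least $\delta/2$, so this can happen only $O(\Delta/\delta)$ times. Every other zero coordinate is stationary with a margin, and a rough gradient estimate is enough to confirm it.

---

**Algorithm 1** Screened mini-batch algorithm

**Input:** $\epsilon$, $L_1$, $t_0$

Set $w^1=0$, $N=\lceil64L_1^2\Delta/(\gamma\epsilon^2)\rceil$ and $M_0=\lceil16\sigma^2/\mu^2\rceil$. Let $J\geq 3$ be the least odd integer with $2^J\ge d(N+64\mu^2/\epsilon^2)$.

**for** $k=1,\dots,N$:

1. Let $m^k$ be the coordinatewise median of $J$ independent averages of $M_0$ stochastic gradients at $w^k$.
2. Set $A_k=\{i:w_i^k\ne0\text{ or }|m_i^k|\ge a-\mu\}$.
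3. Let $G^k$ be the average of $1+\lfloor|A_k|\sigma^2N/(\gamma\Delta)\rfloor$ fresh stochastic gradients at $w^k$.
4. For $i\in A_k$, take $w_i^{k+1}\in\operatorname{argmin}_t\{G_i^kt+\frac{L_1}2(t-w_i^k)^2+p(|t|)\}$. For $i\notin A_k$, set $w_i^{k+1}=0$.

**Output:** $\bar w$ drawn uniformly from $w^2,\dots,w^{N+1}$

---

### 4.1 Convergence analysis

Step 1 is the median-of-means estimator (Nemirovski & Yudin, 1983). For $u\ge\mu$, Chebyshev's inequality shows that a coordinate of one average errs by at least $u$ with probability at most $\mu^2/(16u^2)$. The median errs by that much only if at least half of the averages do. Hence
$$\mathbb P\big(|m_i^k-\nabla_if(w^k)|\ge u\mid w^k\big)\le\Big(\frac\mu{2u}\Big)^J.\tag{2}$$

Let $D^k:=w^{k+1}-w^k$. Let $e^k$ equal $G^k-\nabla f(w^k)$ on $A_k$ and zero elsewhere. Given $w^k$ and $A_k$, the vector $e^k$ has mean zero and $\mathbb E\|e^k\|_2^2\le\gamma\Delta/N$.

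**Lemma 3.** *Algorithm 1 satisfies $\sum_{k=1}^N\mathbb E\|D^k\|_2^2\le8\Delta/\gamma$, and $\mathbb E|A_k|\le1+4\Delta/\delta$ for every $k$.*

*Proof.* For $i\in A_k$ let
$$Q_i:=G_i^kD_i^k+\tfrac{L_1}2(D_i^k)^2+p(|w_i^{k+1}|)-p(|w_i^k|).$$
By step 4, $Q_i\le0$. Smoothness of $f$ and Young's inequality give
$$h(w^{k+1})-h(w^k)\le\sum_{i\in A_k}Q_i-\langle e^k,D^k\rangle-\frac\gamma2\|D^k\|_2^2\le\sum_{i\in A_k}Q_i+\frac{\|e^k\|_2^2}\gamma-\frac\gamma4\|D^k\|_2^2 .$$
Let $B_k:=\{i\in A_k:w_i^k=0,\ |\nabla_if(w^k)|\ge a-2\mu\}$. For $i\in B_k$, compare step 4 with the choice $t=-t_0s_i$, where $s_i=\operatorname{sign}\nabla_if(w^k)$. This gives
$$Q_i\le-(a-2\mu)t_0+\tfrac{L_1}2t_0^2+p(t_0)-t_0s_ie_i^k=-\tfrac\delta2-t_0s_ie_i^k .$$
The last term has conditional mean zero. Taking expectations and summing over $k$,
$$\frac\gamma4\sum_k\mathbb E\|D^k\|_2^2+\frac\delta2\sum_k\mathbb E|B_k|\le2\Delta .$$
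This proves the first claim.

Since $w^1=0$, every $i\in A_k$ satisfies $i\in A_j$ and $w_i^j=0$ for some $j\le k$. Then either $i\in B_j$ or $m_i^j$ errs by at least $\mu$. By (2), the expected total number of such errors is at most $Nd2^{-J}\le1$. ∎

**Theorem 4.** *Assume $\rho>L$ and let $s:=\min\{d,1+4\Delta/\delta\}$. Algorithm 1 achieves $\mathbb E[\operatorname{res}(\bar w)]\le\epsilon$ with $N$ proximal operations and, in expectation, at most*
$$\frac{s\sigma^2N^2}{\gamma\Delta}+N(JM_0+1)$$
*gradient calls. For fixed $p,L,\Delta,\sigma$, this gives $\mathcal G(\epsilon,d)=O(\epsilon^{-4}+\epsilon^{-2}\log d)$.*

*Proof.* For $i\in A_k$, step 4 gives $-G_i^k-L_1D_i^k\in\partial p(w_i^{k+1})$. For $i\notin A_k$, use the point of $\partial p(0)$ nearest to $-\nabla_if(w^k)$. Then
$$\operatorname{res}(w^{k+1})\le(L+L_1)\|D^k\|_2+\|e^k\|_2+\|v^k\|_2,$$
where $v_i^k=(|\nabla_if(w^k)|-a)_+$ for $i\notin A_k$ and $v^k_i=0$ otherwise.

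If $|\nabla_if(w^k)|=a+u$ with $u>0$, then $i\notin A_k$ requires an error of at least $\mu+u$. By (2),
$$\mathbb E\|v^k\|_2^2\le d\sup_{u>0}u^2\Big(\frac{\mu}{2(\mu+u)}\Big)^J\le d\mu^22^{-J}\le\frac{\epsilon^2}{64}.$$
Jensen's inequality, Lemma 3 and $\gamma\le L_1$ now yield
$$\mathbb E[\operatorname{res}(\bar w)]\le2L_1\sqrt{\frac{8\Delta}{\gamma N}}+\sqrt{\frac{\gamma\Delta}N}+\frac\epsilon8\le7L_1\sqrt{\frac\Delta{\gamma N}}+\frac\epsilon8\le\epsilon .$$
The number of calls follows from $\mathbb E|A_k|\le s$. ∎

## 5. Lower bounds

### 5.1 The threshold

When $\rho<L$, all $d$ coordinates can be on the verge of leaving zero while the gap stays small. Define
$$\Gamma(u):=\sup_{t\ge0}\Big\{(a+u)t-p(t)-\frac L2t^2\Big\}.$$

**Theorem 5.** *If $k\le d$ and $k\,\Gamma(600\epsilon/\sqrt k)\le\Delta$, then $\mathcal G(\epsilon,d)\ge ck\sigma^2/\epsilon^2$. In particular, if $\rho<L$ and $\epsilon^2\le c(L-\rho)\Delta$, then $\mathcal G(\epsilon,d)\ge cd\sigma^2/\epsilon^2$ for every $d$.*

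*Proof.* Draw $\theta$ as in Lemma 1 with $\vartheta=200\epsilon/\sqrt k$. Let
$$F(w,\xi)=\frac L2\sum_{i\le k}(w_i-\xi_i)^2,\qquad L\xi_i\sim\mathcal N(a+\theta_i,\sigma^2)\ \text{ independently}.$$
The gap equals $\sum_i\Gamma(\theta_i)\le\Delta$, so the instance is admissible. Put $K_i=Lw_i-a+\partial p(w_i)$ if $w_i\ne0$, and $K_i=\{0\}$ if $w_i=0$. Then
$$\operatorname{res}(w)^2\ge\sum_{i\le k}\operatorname{dist}(\theta_i,K_i)^2 .$$

Wherever they are made, $n$ calls amount to $n$ draws from $\mathcal N(\theta_i,\sigma^2)$ for each $i$. By Pinsker's inequality, the total variation distances in Lemma 1 are at most $\vartheta\sqrt n/\sigma$. An algorithm stopped after at most $\sigma^2/(16\vartheta^2)$ calls therefore has $\operatorname{res}(\bar w)\ge\vartheta\sqrt{k/48}>28\epsilon$ with probability at least $1/12$.

An algorithm that makes at most $\sigma^2/(384\vartheta^2)$ calls in expectation exceeds this limit with probability at most $1/24$. Its expected residual is then at least $28\epsilon/24>\epsilon$. This proves the first statement. For the second, $at-p(t)\le\rho t^2/2$ gives $\Gamma(u)\le u^2/(2(L-\rho))$. ∎

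**Property 6.** *If $(a+12\epsilon)^2\le2L\Delta$, then $\mathcal G(\epsilon,d)\ge\sigma^2\log(d/4)/(8(a+12\epsilon)^2)$.*

*Proof.* Let $b=a+12\epsilon$ and $f(w)=\frac L2\|w\|_2^2-bw_I$, where the index $I$ is uniform. Add independent $\mathcal N(0,\sigma^2)$ noise to each partial derivative. The gap is at most $b^2/(2L)$.

If $\operatorname{res}(w)\le4\epsilon$, then $Lw_I\ge8\epsilon$ and $L|w_i|\le4\epsilon$ for $i\ne I$, so $w$ identifies $I$. By Markov's inequality, a successful algorithm with $n$ expected calls identifies $I$ within $4n$ calls with probability at least $1/2$. Each call contributes Kullback–Leibler divergence $b^2/\sigma^2$ between two values of $I$. Fano's inequality gives $\frac12\log d\le4nb^2/\sigma^2+\log2$. ∎

Theorems 4 and 5, Property 6 and (1) together locate the threshold.

**Corollary 7.** *Fix $p$, $L$, $\sigma$, $\Delta>a^2/(2L)$ and a sufficiently small $\epsilon$. As $d\to\infty$,*
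$$\mathcal G(\epsilon,d)=\Theta(\log d)\ \text{ if }\rho>L,\qquad \mathcal G(\epsilon,d)=\Theta(d)\ \text{ if }\rho<L .$$

The rate of Theorem 4 can already fail at $\rho=L$. For the log-sum penalty, the derivative of $\frac L2t^2-at+p(t)$ is then $at^2/(\nu(\nu+t))$, so $\Gamma(u)=O(u^{3/2})$ as $u\to0$. Theorem 5 gives $\mathcal G=\Omega(\epsilon^{-8})$ for $d\ge\epsilon^{-6}$.

### 5.2 Joint dependence on $d$ and $\epsilon$

We now multiply the bound of Theorem 5 by the length of the chain. The loss will cancel the penalty on a small box, and the chain will run along dense random sign vectors. The main step is to show that subgradients of the penalty cannot create stationary points on or outside the boundary of the box. We need the dimension condition
$$k\ge C\Big(\frac{L\Delta}{\epsilon^2}\Big)^2\log\Big(k\Big(2+\frac\sigma\epsilon\Big)\Big).\tag{3}$$

**Lemma 8.** *Let $0<\gamma\le L/2$ with $\gamma\Delta\ge C\epsilon^2$, and let $k\le d$ satisfy (3). Suppose there are $t_*\ge0$ and an $(L-2\gamma)$-smooth $f_0:\mathbb R\to\mathbb R$ such that $\varphi:=f_0+p(|\cdot|)$ has the following properties.*

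- *$\partial\varphi(t)\subset(-\infty,0]$ for $t\le t_*$, and $\partial\varphi(t)\subset[0,\infty)$ for $t>t_*$.*
- *$\varphi$ is constant on $[t_*,t_*+\epsilon/\gamma]$.*
- *$k\big(\varphi(0)-\varphi(t_*)+\gamma t_*^2/2\big)\le\Delta/2$.*

*Then $\mathcal G(\epsilon,d)\ge ck\gamma\Delta\sigma^2/\epsilon^4$.*

*Proof.* **The instance.** Set
$$\alpha=48\epsilon,\qquad T=\Big\lfloor\frac{\gamma\Delta}{12C_0^2\alpha^2}\Big\rfloor,\qquad\beta=4C_0T,\qquad\tau=\frac{3C_0\alpha\beta}{\gamma\sqrt k},$$
$$A=\frac{\alpha\tau\sqrt k}\beta=\frac{3C_0\alpha^2}\gamma,\qquad\pi=\min\Big\{1,\frac{C_0^2\alpha^2}{k\sigma^2}\Big\},\qquad b=t_*+\tau .$$
Then $T\ge2$, and (3) gives $2\tau\le2\Delta/(\alpha\sqrt k)\le\epsilon/\gamma$.

Let $\psi$ be the odd function with $\psi(s)=s$ on $[0,2]$ and $\psi(s)=2+\tanh(s-2)$ for $s\ge2$. It satisfies $|\psi|\le3$, $0\le\psi'\le1$ and $|\psi''|\le1$. For $U\in\{\pm1\}^{k\times T}$ with columns $u_j$, and for $i\le k$, define
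$$s_i=\frac{w_i-b}\tau,\qquad\chi_i=\psi(s_i),\qquad x(w)=\frac\beta kU^\top\chi,$$
$$F(w,\xi)=\sum_{i\le k}\Big[f_0(w_i)+\frac\gamma2(|w_i-b|-\tau)_+^2\Big]+AH_\xi(x(w)).$$
Call $U$ *good* if $|\langle u_i,u_j\rangle|\le k/(2C_0T)$ for all $i\ne j$. A good $U$ has $\|U\|_2^2\le2k$.

**Admissibility for good $U$.** Let $y=\frac\alpha{\sqrt k}U\nabla H(x(w))$. The $i$-th partial derivative of $AH(x(w))$ is $\psi'(s_i)y_i$, and
$$\|y\|_\infty\le\alpha C_0T/\sqrt k\le\gamma\tau/3 .\tag{4}$$
The Hessian of $AH(x(w))$ has norm at most
$$\frac{2AC_0\beta^2}{k\tau^2}+\frac{\|y\|_\infty}\tau\le\frac{2\gamma}3+\frac\gamma3,$$
so $f$ is $L$-smooth. Since $t_*$ minimizes $\varphi$, the gap is at most $\Delta/2+2AC_0T\le\Delta$. By Property 2(3), each coordinate of the noise is at most $\alpha C_0|\xi/\pi-1|/\sqrt k$ in absolute value. Its variance is therefore at most $\alpha^2C_0^2(1-\pi)/(k\pi)\le\sigma^2$.

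**If $U$ is good and $|x_T(w)|<1$, then $\operatorname{res}(w)\ge4\epsilon$.** By Property 2(1), $|\nabla_jH(x)|\ge1$ for some $j$. Goodness and Property 2(2) give
$$\|y\|_1\ge|\langle u_j,y\rangle|\ge\frac{\alpha\sqrt k}2,\qquad\langle\chi,y\rangle=\frac{\alpha\sqrt k}\beta\langle x,\nabla H(x)\rangle\ge-\frac{\alpha\sqrt k}4 .\tag{5}$$
Take any $r\in\partial h(w)$. For $i\le k$, write $r_i=v_i+\psi'(s_i)y_i$, where $v_i$ is a subgradient of $\varphi+\frac\gamma2(|\cdot-b|-\tau)_+^2$ at $w_i$. We claim that
$$|y_i|+\chi_iy_i\le3|r_i| .\tag{6}$$

- If $|s_i|<1$, then $v_i=0$, $r_i=y_i$ and $|\chi_i|<1$, so (6) holds.
- If $1\le|s_i|\le2$, then $y_i=r_i-v_i$ and $\chi_iv_i\ge|v_i|$. Hence $\chi_iy_i\le2|r_i|-|v_i|\le3|r_i|-|y_i|$.
- If $|s_i|>2$, then $|v_i|\ge\gamma\tau\ge3|y_i|$ by (4), so $|r_i|\ge2|y_i|$. The left side of (6) is at most $4|y_i|$.

Summing (6) and using (5) gives $3\sqrt k\|r\|_2\ge\alpha\sqrt k/4$. Thus $\|r\|_2\ge4\epsilon$.

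**Progress of an algorithm.** Draw $U$ uniformly from all sign matrices, and stop the algorithm after $n=\lfloor T/(8\pi)\rfloor$ calls. Regard its output as one more query. Let $K_t=\xi_1+\dots+\xi_t$. By Markov's inequality, $\mathbb P(K_n\ge T)\le1/8$.

Consider a modified run in which call $t$ is answered with $u_j$ replaced by $0$ for all $j>K_t$. Condition on all the $\xi_t$ and on the algorithm's own randomness. The query $w^t$ of the modified run then depends only on the $u_j$ with $j\le K_{t-1}$. For $j>K_{t-1}$, Hoeffding's inequality gives
$$\mathbb P\big(|x_j(w^t)|\ge\tfrac14\big)\le2e^{-k/(288\beta^2)} .$$
It also shows that $U$ fails to be good with probability at most $T^2e^{-k/(8C_0^2T^2)}$. There are at most $(n+1)T$ pairs $(t,j)$, where $T\le k$ and $n\le T(1+k\sigma^2/\epsilon^2)$. By (3), all these events together have probability at most $1/8$.

Suppose none of them occurs and $K_n<T$. By Property 2(4) and induction on $t$, the modified run coincides with the true run, and the output has $|x_T|<1/4$. So, conditionally on $U$ being good, the stopped algorithm has residual at least $4\epsilon$ with probability at least $3/4$.

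An algorithm that makes at most $T/(32\pi)$ expected calls on admissible instances exceeds $n$ calls with probability at most $1/4$. Its expected residual is then at least $2\epsilon$. Hence $\mathcal G\ge T/(32\pi)\ge ck\gamma\Delta\sigma^2/\epsilon^4$. ∎

**Theorem 9.** *Assume $\bar\rho<L$ and that $p$ is $C^2$ on some interval $[0,t_1]$. If $\epsilon$ is small enough in terms of $p,L,\Delta$, and $k=d$ satisfies (3), then*
$$\mathcal G(\epsilon,d)\ge c\,\frac{(L-\bar\rho)\Delta\,d\sigma^2}{\epsilon^4}.$$

*Proof.* Let $\gamma=(L-\bar\rho)/3$ and $L_0=L-2\gamma=\bar\rho+\gamma$. Since $|p''(0)|\le\bar\rho$, we may shrink $t_1$ so that $|p''|\le L_0$ on $[0,t_1]$. With $t_2=\gamma t_1/L_0$, define
$$f_0'(t)=\begin{cases}-a&t\le0,\\-p'(t)&0\le t\le t_2,\\-p'(t_2)+L_0(t-t_2)&t\ge t_2.\end{cases}$$
Then $f_0$ is $L_0$-smooth and $\varphi$ is constant on $[0,t_2]$. The subgradients of $\varphi$ are non-positive for $t\le0$ and non-negative on $[t_2,t_1)$. For $t\ge t_1$ they are at least
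$$(a-\bar\rho t)-a+L_0(t-t_2)=\gamma(t-t_1)\ge0 .$$
Lemma 8 applies with $t_*=0$ and $k=d$ whenever $\epsilon\le\gamma t_2$ and $C\epsilon^2\le\gamma\Delta$. ∎

The instances have total variance at most $d\sigma^2$. Theorem 9 therefore also applies under the variance assumption of Metel & Takeda (2019). For each of these fixed penalties, their exponent 5 can be lowered to 4 and no further.

For the log-sum penalty we obtain matching bounds in all parameters on both sides of the threshold.

**Corollary 10.** *Let $p$ be the log-sum penalty, $\sigma\ge\epsilon$ and $L\Delta\ge C\epsilon^2$. Define $k$ in two cases:*

- *$k=d$ if $\rho\le L/2$;*
- *$k=\min\{d,\lfloor L\Delta/(24a^2)\rfloor\}$ if $\rho\ge4L$ and $\log d\le L\Delta/\epsilon^2$.*

*If $k$ satisfies (3), then $\mathcal G(\epsilon,d)=\Theta(kL\Delta\sigma^2/\epsilon^4)$ with universal constants.*

*Proof.* The first case follows from (1) and the proof of Theorem 9. There $t_1$ can be arbitrarily large, since $|p''|\le\rho$ everywhere.

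In the second case take $\gamma=L/3$ and $t_*=6a/L$. Let $f_0'(t)=-p'(t)$ for $t\ge t_*$, and
$$f_0'(t)=-\min\{a,\ p'(t_*)+\gamma(t_*-t)\}\quad\text{for }t\le t_* .$$
We have $|p''(t)|\le a/t\le\gamma$ for $t\ge t_*/2$, and $f_0'(t)=-a$ for $t\le t_*/2$. So $f_0$ is $L/3$-smooth and the first two conditions of Lemma 8 hold. The third holds because $\varphi(0)-\varphi(t_*)+\gamma t_*^2/2\le12a^2/L$.

For the upper bound, use (1) if $k=d$. Otherwise apply Theorem 4 with $L_1=2L$ and $t_0=a/(4L)\ge\nu$. Then $p(t_0)\le at_0\log2$, so $\delta\ge a^2/(80L)$, $\mu\ge a/80$ and $s=O(k)$. Condition (3) implies $\mu\le a\le\epsilon$. Thus $N$ and $J$ are $O(L\Delta/\epsilon^2)$, and $M_0=O(\sigma^2/a^2)$. Both terms in Theorem 4 are $O(kL\Delta\sigma^2/\epsilon^4)$. ∎

## 6. Application

We turn to the classification model of Metel & Takeda (2019), in population form:
$$f(w)=\mathbb E[\mathcal L(w^\top z)],\qquad z\in[-1,1]^d,$$
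where $z$ is the feature vector multiplied by its label. The loss $\mathcal L\ge0$ is known and $L$-smooth, with $\mathcal L(0)>0$. Then $f$ is $L$-smooth along each coordinate, although its joint smoothness constant can be as large as $Ld$.

Let $\mathcal S(\epsilon,d)$ be the least number of i.i.d. samples of $z$ from which $\mathbb E[\operatorname{res}(\bar w)]\le\epsilon$ can be achieved for every distribution. In this section $\epsilon$ is sufficiently small, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$ and $\mathcal L$. We write $\hat f$ for the empirical risk of $n$ samples.

**Property 11.** *Let $R>0$ and $G=\max_{|v|\le R}|\mathcal L'(v)|$. With probability at least $1-\zeta$,*
$$\sup_{\|w\|_1\le R}\|\nabla\hat f(w)-\nabla f(w)\|_\infty\le(2LR+G)\sqrt{2\log(4d/\zeta)/n}.$$

*Proof.* This is standard. Each of the $2d$ classes $\{z\mapsto\pm\mathcal L'(w^\top z)z_i:\|w\|_1\le R\}$ is bounded by $G$. By contraction, each has Rademacher complexity at most $LR\sqrt{2\log(2d)/n}$ (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.9 and 26.11). By their Theorem 26.5, the one-sided uniform deviation of a class exceeds twice this quantity plus $G\sqrt{2\log(4d/\zeta)/n}$ with probability at most $\zeta/(2d)$. A union bound completes the proof. ∎

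**Theorem 12.** *If $p$ is unbounded, then*
$$\mathcal S(\epsilon,d)=O\big(\min\{d,\epsilon^{-2}\}\,\epsilon^{-2}\log(d/\epsilon)\big).$$
*If also $\rho>L$, then $\mathcal S(\epsilon,d)=O(\epsilon^{-2}\log(d/\epsilon))$. Both bounds are attained with polynomially many evaluations of $\mathcal L$ and $p$.*

*Proof.* We use coordinate moves of a fixed size, as in the stagewise Lasso of Zhao & Yu (2007). Define $R$ by $p(R)=2\mathcal L(0)$.

Given $\eta$, take $n$ large enough that the bound in Property 11 is at most $\eta$, with $\zeta=\epsilon/(2(G+a)\sqrt d)$. This needs $n=O(\eta^{-2}\log(d/\epsilon))$. Our output will always satisfy $\|\bar w\|_1\le R$, and so $\operatorname{res}(\bar w)\le(G+a)\sqrt d$. It is therefore enough to prove $\operatorname{res}(\bar w)\le\epsilon/2$ on the event of Property 11.

*First bound.* Let $\eta\le a/4$, $u=\eta/L$ and $\hat h=\hat f+(1-2\eta/a)g$. Start from $0$, and change one coordinate by $\pm u$ as long as this lowers $\hat h$ by at least $Lu^2/2$. The procedure stops after at most $2\mathcal L(0)/(Lu^2)$ moves. Subadditivity of $p$ gives $p(\|\bar w\|_1)\le g(\bar w)\le2\mathcal L(0)$. So $\|\bar w\|_1\le R$, and $\bar w$ has at most $R/u$ non-zero coordinates.

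If $\bar w_i=0$, the stopping rule and $p(u)\le au$ give $|\nabla_i\hat f(\bar w)|\le a-\eta$. Then $|\nabla_if(\bar w)|\le a$, and this coordinate contributes nothing to the residual.

If $\bar w_i\ne0$, take $v\in\partial p(\bar w_i)$. A move does not cross zero, so by concavity it changes $\hat h$ by at most
$$\pm u\big(\nabla_i\hat f(\bar w)+(1-2\eta/a)v\big)+Lu^2/2 .$$
By the stopping rule, the expression in parentheses is at most $\eta$ in absolute value. Hence $|\nabla_if(\bar w)+v|\le4\eta$.

It follows that $\operatorname{res}(\bar w)\le4\eta\sqrt{\min\{d,LR/\eta\}}$. Take $\eta=\max\{\epsilon/(8\sqrt d),\ \epsilon^2/(64LR)\}$.

*Second bound.* Choose $t_0$ with $\delta:=at_0-p(t_0)-Lt_0^2/2>0$. Choose $\eta\le\delta/(2t_0)$ so that $t_0$ is a multiple of $u=\eta/L$, and let $\hat h=\hat f+g$. Allow the moves $\pm u$ only on non-zero coordinates. A zero coordinate may instead jump to $\pm t_0$ if this lowers $\hat h$ by at least $\delta/2$.

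Again $\|\bar w\|_1\le R$. There are at most $2\mathcal L(0)/\delta$ jumps, and hence at most that many non-zero coordinates. At termination, zero coordinates have $|\nabla_i\hat f(\bar w)|\le a-\delta/(2t_0)$ and contribute nothing. By the argument above, each of the others contributes at most $2\eta$. So $\operatorname{res}(\bar w)\le2\eta\sqrt{2\mathcal L(0)/\delta}$, and $\eta$ can be taken of order $\epsilon$. ∎

The next result shows that the exponent 4 is necessary below the threshold. Correlated features force every nearly stationary point to use about $\epsilon^{-2}$ coordinates, and each of them must be estimated.

**Theorem 13.** *Let $\mathcal L(v)=\frac L2(B-v)^2$ with $B\ge4a/L$. Then $\mathcal S(\epsilon,d)=\Omega(\epsilon^{-2})$. If moreover $\bar\rho<L$ and $B\ge4a/\sqrt{L(L-\bar\rho)}$, then*
$$\mathcal S(\epsilon,d)=\Omega\big(\min\{d,\epsilon^{-2}\}\,\epsilon^{-2}\big).$$

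*Proof.* Let $m=4a/(LB)\le1$, $b=LB/2$ and $L'=L(1-m^2/2)$. For the first statement take $k=1$. For the second, let $\gamma=(L-\bar\rho)/2$, note that $L'-\bar\rho\ge\gamma$, and take
$$k=\min\Big\{d,\ \Big\lfloor\Big(\frac{a\gamma}{1100Lm^2\epsilon}\Big)^2\Big\rfloor\Big\}.$$
Only the first $k$ coordinates of $z$ will be non-zero, and all vectors below are restricted to them.

Draw $\theta$ as in Lemma 1 with $\vartheta=300\epsilon/(b\sqrt k)$, so that $\|\theta\|_2=O(\epsilon)$. With probability $1/2$, let the $z_i$ be independent signs with mean $m$. Otherwise let them be independent signs with means $\theta_i$. Then
$$\Sigma:=\mathbb E[zz^\top]=\Big(1-\frac{m^2}2\Big)I+\frac{m^2}2\mathbf 1\mathbf 1^\top+E_\theta,\qquad\|E_\theta\|_2\le\frac{\|\theta\|_2^2}2 .$$
In particular $\Sigma\succeq I/4$. With $S=\sum_iw_i$ and $\ell(w)=Lm^2S/2-2a$,
$$\nabla f(w)=L'w+\ell(w)\mathbf 1-b\theta+LE_\theta w .$$

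Suppose $r\in\partial h(w)$ has $\|r\|_2\le24\epsilon$, and let $s^2=w^\top\Sigma w$. Subgradients of $g$ at $w$ have non-negative inner product with $w$, so
$$Ls^2-LBs\le\langle\nabla f(w),w\rangle\le24\epsilon\|w\|_2\le48\epsilon s .$$
Hence $\|w\|_2\le2s\le3B$ and $\|LE_\theta w\|_2=O(\epsilon^2)\le\epsilon$. There are therefore $v_i\in\partial p(w_i)$ such that
$$\tilde r_i:=L'w_i+\ell(w)+v_i-b\theta_i\quad\text{satisfies}\quad\|\tilde r\|_2\le25\epsilon .\tag{7}$$

We claim that fewer than $k/24$ coordinates of such a $w$ are zero. Otherwise some zero coordinate has $|\tilde r_i|\le125\epsilon/\sqrt k$. Since $v_i\le a$ and $\theta_i>0$, this gives
$$\ell(w)+a\ge-125\epsilon/\sqrt k\ge-a/2,\qquad\text{and so}\qquad S\ge\frac a{Lm^2}.\tag{8}$$
For the first statement this is already impossible, because $S=w_1=0$. For the second, every $w_j>0$ has $v_j\ge a-\bar\rho w_j$. By (7) and (8),
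$$\gamma w_j\le|\tilde r_j|+3b\vartheta+125\epsilon/\sqrt k .$$
Summing over these $j$ gives $S\le1050\epsilon\sqrt k/\gamma<a/(Lm^2)$. This contradicts (8) and proves the claim.

Now suppose an algorithm succeeds with $n\le1/(64\vartheta^2)$ samples. It can be simulated from $n$ signs of mean $\theta_i$ for each $i$. The Kullback–Leibler divergence per sign between two values of $\theta_i$ is at most $8\vartheta^2$, so Pinsker's inequality shows that Lemma 1 applies. Use
$$K_i=\big(L'\bar w_i+\ell(\bar w)+\partial p(\bar w_i)\big)/b\quad\text{if }\bar w_i\ne0,\qquad K_i=\{0\}\quad\text{otherwise}.$$
By Markov's inequality, $\operatorname{res}(\bar w)\le24\epsilon$ with probability at least $23/24$. This event therefore intersects the event of Lemma 1. On the intersection, at least $k/24$ non-zero coordinates have $|\tilde r_i|\ge b\vartheta/2$. Then $\|\tilde r\|_2\ge150\epsilon/\sqrt{24}>25\epsilon$, which contradicts (7). So $n>1/(64\vartheta^2)=\Omega(k\epsilon^{-2})$. ∎

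**Corollary 14.** *Let $\mathcal L(v)=(1-v)^2$ and $d\ge\epsilon^{-2}$. Up to a factor $O(\log d)$, the sample complexity $\mathcal S(\epsilon,d)$ is of order*

- *$\epsilon^{-4}$ for the $l_1$-norm with $\kappa\le1/2$;*
- *$\epsilon^{-4}$ for the log-sum penalty with $\kappa/\nu^2<2$ and $8(\kappa/\nu)^2\le2-\kappa/\nu^2$;*
- *$\epsilon^{-2}$ for the log-sum penalty with $\kappa/\nu^2>2$ and $\kappa/\nu\le1/2$.*

*Proof.* Apply Theorems 12 and 13 with $L=2$ and $B=1$. ∎

The Lorenz loss used by Metel & Takeda (2019) is non-negative and 2-smooth, so Theorem 12 covers it, with the faster rate when $\kappa/\nu^2>2$. Theorem 13 is proved only for the squared loss.

## 7. Conclusion and future research

For a fixed separable concave penalty and coordinatewise noise, the room for improving stochastic gradient methods depends on how the concavity $\rho$ compares with the smoothness $L$. Below the threshold, linear dependence on the dimension is unavoidable. For the log-sum penalty, MCP and the $l_1$-norm, the rate $d\epsilon^{-4}$ is then optimal in high dimension. Above the threshold, the dependence on the dimension is logarithmic.

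Three questions remain open. The first is the exact complexity at $\rho=L$. The second is the exponent of $\epsilon$ for SCAD and the capped $l_1$-norm when $\rho<L\le\bar\rho$. The third is the exponent of $\epsilon$ for a fixed penalty above the threshold, since the second case of Corollary 10 requires the slope $a$ to be small relative to $\epsilon$.

## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Foster, D. J., Sekhari, A., and Sridharan, K. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018. arXiv:1810.11059.

Liu, H., Wang, X., Yao, T., Li, R., and Ye, Y. Sample average approximation with sparsity-inducing penalty for high-dimensional stochastic programming. *Mathematical Programming*, 2019.

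Liu, H., Ye, Y., and Lee, H. Y. High-dimensional learning under approximate sparsity with applications to nonsmooth estimation and regularized neural networks. *Operations Research*, 2022. arXiv:1903.00616.

Metel, M. R. and Takeda, A. Simple stochastic gradient methods for non-smooth non-convex regularized optimization. *ICML*, 2019. arXiv:1901.08369.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 2009.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Xie, Y., Bi, J., and Liu, H. Stochastic first-order methods with non-smooth and non-Euclidean proximal terms for nonconvex high-dimensional stochastic optimization. arXiv:2406.19475, 2024.

Xu, Y., Jin, R., and Yang, T. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019. arXiv:1902.07672.

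Zhang, C.-H. and Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 2012. arXiv:1108.4988.

Zhao, P. and Yu, B. Stagewise Lasso. *Journal of Machine Learning Research*, 2007.
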